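\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Fix}{\operatorname{Fix}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A branching projection method for approximating nearest fixed points
of set-valued quasi nonexpansive mappings without convexity or demiclosedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

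\begin{document}
\maketitle

\begin{abstract}
\noindent
Bauschke, Chen and Wang showed how to find the nearest point of a closed
convex subset of a Hilbert space under a condition weaker than demiclosedness.
We remove the convexity assumption from their theorem. Our algorithm contains
theirs and still projects only onto convex polyhedra. It applies to all
fixed-point closed quasi nonexpansive mappings with compact values; every
weakly closed set is the fixed point set of such a mapping. With tolerance
zero, the iterates approach the set of nearest fixed points in norm. With
tolerance $\ve>0$, they converge strongly to a single fixed point that is
nearest up to $\ve$. We also prove that no deterministic method can dispense
with the tolerance or allow weakly compact convex values, and that the
exponential form of our dimension-free complexity bound is unavoidable.
\end{abstract}

\section{Introduction}

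In all that follows,
\begin{equation}
\text{$X\neq\{0\}$ is a real Hilbert space, $x_0\in X$, and $C$ is an
arbitrary subset of $X$.}
\end{equation}
Our aim is to approximate an element of
\begin{equation}
\label{e:problem}
P_Cx_0:=\menge{c\in C}{\|c-x_0\|=d(x_0,C)},
\quad\text{where}\quad d(x_0,C):=\inf_{c\in C}\|c-x_0\|.
\end{equation}
If this set is a singleton, we identify it with its element. For closed
convex $C$, Bauschke, Chen and Wang \cite{BCW} solve the problem by
intersecting more and more sets of the form
\[
H(x,y):=\menge{z\in X}{\|z-y\|\leq\|z-x\|},
\]
each of which must contain $C$. We shall ask only that $C$ be covered by a
finite union
\[
H(x,Y):=\bigcup_{y\in Y}H(x,y).
\]
We record that $\|x-y\|\leq 2\|x-z\|$ for $z\in H(x,y)$, and that
\begin{equation}
\label{e:half}
H(x,x+tu)=\menge{z\in X}{\scal{z-x}{u}\geq t/2}
\quad\text{if $\|u\|=1$ and $t>0$.}
\end{equation}

Our algorithm grows a rooted tree. Each node $s$ carries a nonempty closed
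convex polyhedron $D_s$, together with
\[
p_s:=P_{D_s}x_0\quad\text{and}\quad r_s:=\|p_s-x_0\|.
\]
The root has depth $0$, and every node counts as a descendant of itself.
Given a tolerance $\ve\geq0$ and $j\in\NN=\{0,1,\ldots\}$, put
$\ve_j:=2^{-j-1}\ve$. For $v\in[0,+\infty]$, let
\[
[v]_j:=\begin{cases}
\ve_j\lfloor v/\ve_j\rfloor,&\text{if $\ve>0$ and $v<+\infty$;}\\
v,&\text{otherwise.}
\end{cases}
\]

\begin{algorithm}
\label{a:main}
Fix $\ve\geq0$. Begin with the root $o$ alone, set $D_o:=X$, and declare $o$
\emph{open}. For $\nnn$, step $n$ is as follows.
\begin{enumerate}
\item If no node is open, stop. Otherwise, for every existing node $s$, set
\[
v_n(s):=\min\menge{r_t}{\text{$t$ is an open descendant of $s$}},
\]
where $\min\varnothing=+\infty$, and set $\beta_n:=v_n(o)$.
\item Walk down from the root: while the current node, of depth $j$ say, is
not open, move to the first of its children $t$ that minimizes $[v_n(t)]_j$.
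Denote the open node so reached by $s_n$, and set $x_n:=p_{s_n}$.
\item Choose a nonempty finite set $Y_n\subseteq X$. For each $y\in Y_n$ such
that $D_{s_n}\cap H(x_n,y)$ is nonempty, give $s_n$ an open child carrying this
polyhedron. Order these children once and for all. The node $s_n$ is no longer
open.
\end{enumerate}
\end{algorithm}

We collect some basic properties. If $t$ is a descendant of $s$, then
$p_t\in D_s$. Hence $\scal{p_t-p_s}{x_0-p_s}\leq0$, that is,
\begin{equation}
\label{e:pyth}
\|p_t-p_s\|^2\leq r_t^2-r_s^2.
\end{equation}
In particular $r_t\geq r_s$, so $v_n(s)$ is nondecreasing in $n$ once $s$
exists. If $s$ is not open, then $v_n(s)$ is the least value of $v_n$ among the
children of $s$. A move of the walk from depth $j$ to depth $j+1$ therefore
raises $v_n$ by at most $\ve_j$. Thus $v_n$ stays finite along the walk, the
walk does end at an open node, and
\begin{equation}
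\label{e:walk}
v_n(s)\leq\|x_n-x_0\|\leq v_n(s)+2^{-j}\ve
\quad\text{if the $n$th walk visits $s$ at depth $j$.}
\end{equation}
Next, suppose that $c\in H(x_k,Y_k)$ for all $k<n$. By induction, $c\in D_t$
for some node $t$ that is open at the beginning of step $n$. Consequently,
\begin{equation}
\label{e:cover}
c\in\bigcap_{k<n}H(x_k,Y_k)
\quad\Rightarrow\quad
\text{there is no stop at step $n$, and $\beta_n\leq\|c-x_0\|$.}
\end{equation}

\begin{lemma}
\label{l:key}
Assume that Algorithm~\ref{a:main} never stops, that
$\beta:=\lim_n\beta_n<+\infty$, and that all subsequences of $(x_n)_\nnn$
satisfy
\begin{equation}
\label{e:closed}
\left.
\begin{array}{c}
x_{k_n}\to\bar x\\
d(x_{k_n},Y_{k_n})\to0
\end{array}
\right\}
\;\;\Rightarrow\;\;\bar x\in C.
\end{equation}
\begin{enumerate}
\item\label{l:key0}
If $\ve=0$, then every subsequence of $(x_n)_\nnn$ has a further subsequence
that converges strongly to some $\bar x\in C$ with $\|\bar x-x_0\|=\beta$.
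\item\label{l:key1}
If $\ve>0$, then $(x_n)_\nnn$ converges strongly to some $\bar x\in C$ with
$\|\bar x-x_0\|\leq\beta+\ve$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first any infinite branch $o=t_0,t_1,t_2,\ldots$ of the tree of all
nodes ever created. Each $t_j$ has a child, so $t_j=s_{k_j}$ with
$k_0<k_1<\cdots$. By \eqref{e:pyth} and \eqref{e:walk}, the numbers $r_{t_j}$
increase to a limit $\bar r\leq\beta+\ve$. By \eqref{e:pyth} again, the points
$p_{t_j}=x_{k_j}$ form a Cauchy sequence. Since
$x_{k_{j+1}}\in H(x_{k_j},Y_{k_j})$, we have
$d(x_{k_j},Y_{k_j})\leq2\|x_{k_j}-x_{k_{j+1}}\|\to0$. Hence
\eqref{e:closed} gives
\begin{equation}
\label{e:branch}
p_{t_j}\to\bar x\in C
\quad\text{and}\quad
r_{t_j}\uparrow\bar r=\|\bar x-x_0\|\leq\beta+\ve.
\end{equation}

\ref{l:key0}: Let $N\subseteq\NN$ be infinite. The nodes $s_n$, $n\in N$, are
distinct, and every node has finitely many children. We can thus choose an
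infinite branch $(t_j)_{j\in\NN}$ such that each $t_j$ has infinitely many of
these nodes as descendants. Take $n_0<n_1<\cdots$ in $N$ with $s_{n_j}$ a
descendant of $t_j$. Since $\ve=0$, \eqref{e:walk} shows that
$\|x_n-x_0\|=\beta_n$ for all $n$, and so $\bar r=\beta$. Now \eqref{e:pyth}
yields $\|x_{n_j}-p_{t_j}\|^2\leq\beta^2-r_{t_j}^2\to0$, and we conclude by
\eqref{e:branch}.

\ref{l:key1}: We construct an infinite branch $(t_j)_{j\in\NN}$ each node of
which is visited by all but finitely many walks. Start with $t_0=o$, and
suppose that $t_j$ has been found. After its first visit, $t_j$ is not open and
its finite ordered list of children is fixed. For each child $t$, the sequence
$([v_n(t)]_j)_n$ is nondecreasing with values in $\ve_j\NN\cup\{+\infty\}$.
It is therefore eventually equal to a finite constant, or it tends to
$+\infty$. For large $n$, the minimum over the children is at most $\beta+\ve$,
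by \eqref{e:walk} applied to the child that is visited. It follows that the
first minimizing child is eventually independent of $n$. Call it $t_{j+1}$.

Let $\bar x$ and $\bar r$ be as in \eqref{e:branch} for this branch. Fix $j$,
and suppose that the $n$th walk visits $t_j$. Let $t_i$ be the deepest node of
the branch that exists at the beginning of step $n$. Then $i\geq j$, and $t_i$
is open because its child $t_{i+1}$ has yet to be created. Therefore
$v_n(t_j)\leq r_{t_i}\leq\bar r$. From \eqref{e:pyth} and \eqref{e:walk} we get
\[
\|x_n-p_{t_j}\|^2\leq\|x_n-x_0\|^2-r_{t_j}^2
\leq(\bar r+2^{-j}\ve)^2-r_{t_j}^2.
\]
As this holds for all large $n$,
\[
\limsup_{n\to\infty}\|x_n-\bar x\|
\leq\sqrt{(\bar r+2^{-j}\ve)^2-r_{t_j}^2}+\|p_{t_j}-\bar x\|.
\]
The right side tends to $0$ as $j\to\infty$.
\end{proof}

Let us say that $(x_n)_\nnn$ \emph{approximates $P_Cx_0$ with tolerance $\ve$}
in either of the following cases:
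\begin{itemize}
\item $\ve>0$, and $x_n\to\bar x$ for some $\bar x\in C$ with
$\|\bar x-x_0\|\leq d(x_0,C)+\ve$;
\item $\ve=0$, and every subsequence has a further subsequence that converges
strongly to a point of $P_Cx_0$.
\end{itemize}
In the second case, $P_Cx_0\neq\varnothing$ and $d(x_n,P_Cx_0)\to0$; in
particular, $x_n\to P_Cx_0$ whenever the nearest point is unique.

\begin{theorem}[dichotomy without convexity]
\label{t:main}
Assume that Algorithm~\ref{a:main} generates an infinite sequence
$(x_n)_\nnn$, that $C\subseteq H(x_n,Y_n)$ for all $n$, and that
\eqref{e:closed} holds for all subsequences. Then precisely one of these
alternatives occurs:
\begin{enumerate}
\item $C\neq\varnothing$, and $(x_n)_\nnn$ approximates $P_Cx_0$ with
tolerance $\ve$.
\item $C=\varnothing$, and $\|x_n\|\to+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $C\neq\varnothing$, then $\beta\leq d(x_0,C)<+\infty$ by \eqref{e:cover},
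and Lemma~\ref{l:key} gives the claim. If $C=\varnothing$, then
Lemma~\ref{l:key} forces $\beta=+\infty$, and
$\|x_n-x_0\|\geq\beta_n\to+\infty$.
\end{proof}

\begin{remark}
We compare Theorem~\ref{t:main} with earlier work.
\begin{enumerate}
\item If every $Y_n$ is a singleton, then the tree is a path, $\ve$ has no
effect, and Algorithm~\ref{a:main} is \cite[Algorithm~1.1]{BCW}. For closed
convex $C$ we thus recover \cite[Theorem~1.3]{BCW}. The Cauchy argument leading
to \eqref{e:branch} is taken from \cite[Lemma~1.2]{BCW}. The underlying
shrinking projection method is due to Takahashi, Takeuchi and Kubota
\cite{TTK}.
\item Later work on this and related methods treats Bregman distances
\cite{BCW2}, intersections of several sets \cite{Pang}, nonsummable errors in
Banach spaces \cite{IS}, and stochastic Haugazeau iterations \cite{Mad}. The
target set is convex in all of these papers. Some new ingredient is needed to
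go further, because the projection of $x_0$ onto a closed convex superset of
$C$ is $x_0$ itself whenever $x_0$ lies in the convex hull of $C$.
\item Branching over a finite union of halfspaces is the basic idea of
disjunctive programming \cite{Balas}. For $\ve=0$, our walk is the best-bound
rule of branch and bound, and passing to an infinite branch is a standard way
to obtain optimal cluster points; see \cite[Chapter~IV]{HT}. Here we have no
compactness, and the diameters of the polyhedra need not tend to zero. The
purpose of the rounding is to make the \emph{entire} sequence converge in norm.
\item Step $n$ requires at most $|Y_n|$ projections of $x_0$ onto convex
polyhedra, each obtained from an earlier polyhedron by adding one inequality.
No nonconvex subproblem has to be solved.
\end{enumerate}
\end{remark}

\section{An application to set-valued mappings}

Let $T\colon X\rightrightarrows X$ have nonempty bounded closed values, and put
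$\Fix T:=\menge{x\in X}{x\in Tx}$. We call $T$ \emph{quasi nonexpansive} if
\begin{equation}
\label{e:qne}
(\forall x\in X)(\forall p\in\Fix T)\quad d(p,Tx)\leq\|x-p\|,
\end{equation}
and \emph{fixed-point closed} if $x_n\to\bar x$ and $d(x_n,Tx_n)\to0$ imply
$\bar x\in\Fix T$. For single-valued $T$, these are the notions used in
\cite{BCW}.

Write $h$ for the Hausdorff distance. Condition \eqref{e:qne} follows from the
customary inequality $h(Tx,Tp)\leq\|x-p\|$, because $p\in Tp$. Moreover, the
estimate
\[
d(\bar x,T\bar x)\leq\|\bar x-x_n\|+d(x_n,Tx_n)+h(Tx_n,T\bar x)
\]
shows that $h$-continuous mappings are fixed-point closed. So both properties
hold if $T$ is \emph{nonexpansive}, i.e., if $h(Tx,Ty)\leq\|x-y\|$ for all $x$
and $y$.

We begin with mappings whose values are finite sets. The single-valued case of
the following trichotomy is \cite[Theorem~2.3]{BCW}.

\begin{theorem}[trichotomy]
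\label{t:fix}
Let $T$ be quasi nonexpansive and fixed-point closed, with each $Tx$ a finite
set. Run Algorithm~\ref{a:main} with $Y_n:=Tx_n$. Then precisely one of these
alternatives occurs:
\begin{enumerate}
\item\label{t:fix1}
$\Fix T\neq\varnothing$, and $(x_n)_\nnn$ approximates $P_{\Fix T}x_0$ with
tolerance $\ve$.
\item $\Fix T=\varnothing$, and $\|x_n\|\to+\infty$.
\item $\Fix T=\varnothing$, and the algorithm stops.
\end{enumerate}
In case \ref{t:fix1}, if $|Tx|\leq m$ for all $x$ and if $\eta>0$, then
$d(x_n,Tx_n)<\eta$ for some
\begin{equation}
\label{e:count}
n\leq1+m+\cdots+m^{k},
\quad\text{where}\quad
k:=\big\lfloor4\big(d(x_0,\Fix T)+\ve\big)^2/\eta^2\big\rfloor.
\end{equation}
\end{theorem}

\begin{proof}
Put $C:=\Fix T$. By \eqref{e:qne}, $C\subseteq H(x,Tx)$ for every $x$. Hence,
by \eqref{e:cover}, the algorithm can stop only if $C=\varnothing$. If it does
not stop, then fixed-point closedness gives \eqref{e:closed}, and
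Theorem~\ref{t:main} applies.

To prove the last assertion, suppose that $d(x_n,Tx_n)\geq\eta$ for all
$n\leq N$. If $n\leq N$ and $t$ is a child of $s_n$, then
$\|p_t-x_n\|\geq\eta/2$, so $r_t^2\geq r_{s_n}^2+\eta^2/4$ by \eqref{e:pyth}.
All proper ancestors of $s_n$ were selected before step $n$, and
$r_{s_n}\leq d(x_0,C)+\ve$ by \eqref{e:walk} and \eqref{e:cover}. Hence the
distinct nodes $s_0,\ldots,s_N$ have depth at most $k$, which implies
$N+1\leq1+m+\cdots+m^k$.
\end{proof}

The fixed point set of a single-valued quasi nonexpansive mapping is closed and
convex. The next result identifies the sets covered by Theorem~\ref{t:fix}.

\begin{proposition}
A subset $C$ of $X$ is the fixed point set of a mapping as in
Theorem~\ref{t:fix} if and only if it is weakly closed.
\end{proposition}

\begin{proof}
For such a mapping, $\Fix T=\bigcap_{x\in X}H(x,Tx)$: one inclusion is
\eqref{e:qne}, and the other holds because $z\in H(z,Tz)$ implies $z\in Tz$.
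Each $H(x,Tx)$ is weakly closed, hence so is $\Fix T$.

Conversely, let $C$ be weakly closed. Call $t\in\left]0,1\right]$
\emph{admissible} at $x$ if there is a nonempty finite set $U$ of unit vectors
such that $\max_{u\in U}\scal{c-x}{u}\geq t$ for all $c\in C$. Let $\gamma(x)$
be the supremum of the admissible numbers, or $0$ if there are none. If $t$ is
admissible at $x$ and $t>\|x-x'\|$, then $t-\|x-x'\|$ is admissible at $x'$.
Thus $\gamma$ is $1$-Lipschitz. It vanishes on $C$. It is positive at each
$x\notin C$, because a basic weak neighbourhood of $x$ misses $C$.

For $x\in C$, put $Tx:=\{x\}$. For $x\notin C$, put $Tx:=x+\gamma(x)U_x$, where
$U_x$ witnesses the admissibility of $\gamma(x)/2$. Since
$d(x,Tx)=\gamma(x)$, the mapping $T$ is fixed-point closed with $\Fix T=C$. It
is quasi nonexpansive by \eqref{e:half}.
\end{proof}

We now pass to compact values. At the same time, we relax \eqref{e:qne} to
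\begin{equation}
\label{e:defect}
(\forall x\in X)(\forall p\in\Fix T)\quad
d(p,Tx)^2\leq\|x-p\|^2+\|L(x-p)\|^2,
\end{equation}
where $L\colon X\to X$ is a given compact linear operator. Put
$\lambda:=\max\{1,\|L\|\}$, and let $B(x,R)$ denote the closed ball with centre
$x$ and radius $R$.

\begin{lemma}
\label{l:net}
Let $T$ have compact values and satisfy \eqref{e:defect}. For $x\in X$ and
$R>0$, there is a nonempty finite set $Y(x,R)$, depending on $T$ only through
$Tx$ and $L$, such that
\[
B(x_0,R)\cap\Fix T\subseteq H\big(x,Y(x,R)\big)
\quad\text{and}\quad
d\big(x,Y(x,R)\big)=\frac{d(x,Tx)}{4\lambda}.
\]
\end{lemma}

\begin{proof}
Put $\delta:=d(x,Tx)$ and $M:=R+\|x-x_0\|$. If $\delta=0$, take
$Y(x,R):=\{x\}$. Otherwise, the set
\[
K:=\Big\{\frac{y-x}{\|y-x\|}~\Big|~y\in Tx\Big\}
\cup\menge{L^*e}{\|e\|=1,\ L^*e\neq0}
\]
is nonempty and totally bounded, and $0<\|u\|\leq\lambda$ for $u\in K$. Choose
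a finite $\delta/(8M)$-net $U\subseteq K$ of $K$, and set
\[
Y(x,R):=\Big\{x+\frac{\delta}{4\lambda}\frac{u}{\|u\|}~\Big|~u\in U\Big\}.
\]
The distance formula is then clear. Let $p\in B(x_0,R)\cap\Fix T$, and let
$y\in Tx$ be nearest to $p$. Write $w:=p-x$ and $a:=y-x$, so that
$\|w\|\leq M$ and $\|a\|\geq\delta$. Inequality \eqref{e:defect} becomes
\[
\|a\|^2\leq2\scal{a}{w}+\|Lw\|^2.
\]
One of the two terms on the right is at least $\|a\|^2/2$. If it is the first,
then $\scal{a/\|a\|}{w}\geq\delta/4$. If it is the second, then
$e:=Lw/\|Lw\|$ satisfies $\scal{L^*e}{w}=\|Lw\|\geq\delta/\sqrt2$. In both
cases, $\scal{u'}{w}\geq\delta/4$ for some $u'\in K$. Hence
$\scal{u}{w}\geq\delta/8$ for some $u\in U$, and so
$\scal{u/\|u\|}{w}\geq\delta/(8\lambda)$. By \eqref{e:half},
$p\in H(x,Y(x,R))$.
\end{proof}

\begin{theorem}[compact values]
\label{t:compact}
Let $T$ be fixed-point closed, have compact values, and satisfy
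\eqref{e:defect}. For $R=1,2,4,\ldots$ in turn, perform the following
\emph{round}: run Algorithm~\ref{a:main} afresh with $Y_n:=Y(x_n,R)$, until it
stops or $\beta_n>R$. Then precisely one of these alternatives occurs:
\begin{enumerate}
\item $\Fix T\neq\varnothing$, some round never ends, and the iterates of that
round approximate $P_{\Fix T}x_0$ with tolerance $\ve$.
\item $\Fix T=\varnothing$, and every round ends after finitely many steps.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $C:=\Fix T$. In a round that never ends, $\beta\leq R$, and
\eqref{e:closed} holds by Lemma~\ref{l:net} and fixed-point closedness. So
Lemma~\ref{l:key} applies to such a round, and in particular
$C\neq\varnothing$. This settles the case $C=\varnothing$.

Now let $C\neq\varnothing$. In a round with $R>d(x_0,C)$, we may apply
\eqref{e:cover} to every $c\in B(x_0,R)\cap C$. Thus the algorithm does not
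stop and $\beta_n\leq d(x_0,C)<R$ for all $n$. It follows that some round never
ends. In that round $\beta\leq d(x_0,C)$: we have just seen this if
$R>d(x_0,C)$, and otherwise it follows from $\beta\leq R$.
Lemma~\ref{l:key} completes the proof.
\end{proof}

Our first example shows the effect of the tolerance, and the other two
illustrate the scope of the hypotheses.

\begin{example}
Let $X=\RR$, $x_0=0$, and $Tx\equiv\{-1,1\}$. The root has two children, with
points $\pm1/2$. A selected node with point $\pm(1-2^{-j})$, $j\geq1$, receives
exactly one child, with point $\pm(1-2^{-j-1})$. For $\ve=0$, both branches are
visited infinitely often, so both nearest fixed points are cluster points. For
$\ve>0$, the iterates eventually stay on one branch and converge.
\end{example}

\begin{example}
Theorem~\ref{t:compact} covers the following mappings.
\begin{enumerate}
\item Every nonexpansive mapping with compact values; take $L=0$.
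\item If $\dim X<+\infty$, every $\kappa$-Lipschitz mapping with compact
values; take $L=\kappa\operatorname{Id}$.
\item Every single-valued $T=S+N$, where $S$ is $\kappa$-Lipschitz with
$\kappa<1$, and where $\|Nx-Ny\|\leq\|L_0(x-y)\|$ for all $x,y$ and some compact
linear $L_0$. By Cauchy--Schwarz, $(\kappa a+b)^2\leq a^2+b^2/(1-\kappa^2)$, so
we may take $L=L_0/\sqrt{1-\kappa^2}$.
\end{enumerate}
The last two classes go beyond \cite{BCW} even for single-valued mappings.
\end{example}

\begin{example}
\label{ex:sub}
Let $X=\ell^2$, with unit vectors $e_n$, and let $G$ be the subgradient
projector of $(\xi_n)_{n\geq1}\mapsto\sum_{n\geq1}n\xi_n^{2n}$. By
\cite[Lemma~3.1 and Example~3.2]{BCW}, $G$ is quasi nonexpansive and
fixed-point closed, $\Fix G=\{0\}$, and $w_n:=e_1+e_n$ satisfies
$w_n-Gw_n\to0$. Take a finite set $A$ with $|A|\geq2$, $0\in A$ and
$e_1\notin A$, and define
\[
Tx:=\menge{a+G(x-a)}{a\in A}.
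\]
Then $\Fix T=A$, and $d(a,Tx)\leq\|G(x-a)\|\leq\|x-a\|$ for $a\in A$. Passing
to a subsequence on which the same $a$ attains $d(x_n,Tx_n)$, we see that $T$
is fixed-point closed. So Theorem~\ref{t:fix} applies. However, $\Fix T$ is not
convex, and no point $p$ satisfies $Tp=\{p\}$. Demiclosedness fails as well,
since $d(w_n,Tw_n)\to0$ while $w_n\rightharpoonup e_1\notin\Fix T$.
\end{example}

\begin{remark}
We add some comments on Theorems~\ref{t:fix} and~\ref{t:compact}.
\begin{enumerate}
\item Strong convergence theorems for nonexpansive set-valued mappings usually
assume either the endpoint condition $Tp=\{p\}$ for $p\in\Fix T$, or that
$x\mapsto P_{Tx}x$ is nonexpansive; see, e.g., \cite{CS,SZ}. Under either
assumption, a selection of $x\mapsto P_{Tx}x$ is a single-valued quasi
nonexpansive mapping with the same fixed points as $T$. Thus $\Fix T$ is convex
there. In \cite{PS}, the endpoint condition is replaced by diametrical
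regularity. We need none of these assumptions.
\item Sastry and Babu \cite{SB} select the element of $Tx_n$ that is nearest to
a fixed point given in advance. Branching may be viewed as a substitute for
knowing that point. The convergence results for unions of nonexpansive
operators in \cite{DT} rest on a point with $Tp=\{p\}$, which
Example~\ref{ex:sub} lacks.
\item By a theorem of Stechkin \cite{St}, the points having a unique nearest
point in a given nonempty closed subset of $X$ form a residual set. The fixed
point set of a fixed-point closed mapping is closed. Hence, if
$\Fix T\neq\varnothing$, the choice $\ve=0$ gives $x_n\to P_{\Fix T}x_0$ for a
residual set of starting points.
\end{enumerate}
\end{remark}

\section{Sharpness}

Three features of our results might be blamed on the algorithm: the positive
tolerance needed for convergence, the compactness of the values, and the
exponential bound \eqref{e:count}. We now show that each is inherent in the
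problem.

A \emph{method} is any deterministic rule that, for every $\nnn$, determines
from the sets $Tu_0,\ldots,Tu_{n-1}$ an output $z_n\in X$ and the next
evaluation point $u_n\in X$. We assume neither computability nor measurability.
A rule that stops is continued arbitrarily. In this section $x_0=0$. For
$t\geq0$, let $q(t)$ be the largest element of the countable set
$\{0\}\cup\menge{2^i}{i\in\mathbb{Z}}$ not exceeding $t$. Then
$t/2\leq q(t)\leq t$.

\begin{proposition}[the tolerance]
Let $X=\RR$. For every method there is a quasi nonexpansive, fixed-point closed
$T$, with $|Tx|\leq2$ for all $x$ and $\Fix T\neq\varnothing$, such that
$(z_n)_\nnn$ does not converge to a point of $P_{\Fix T}0$.
\end{proposition}

\begin{proof}
Suppose that some method succeeds for all such $T$. For a $1$-Lipschitz
function $g\colon\RR\to\left[0,+\infty\right[$, put
\[
T_gx:=\{x-q(g(x)),\,x+q(g(x))\}.
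\]
Then $\Fix T_g=g^{-1}(0)$. The mapping $T_g$ is fixed-point closed because
$d(x,T_gx)\geq g(x)/2$. It is quasi nonexpansive because $q(g(x))\leq|x-p|$
whenever $g(p)=0$.

Since $q$ has countable range, induction on $n$ shows that the set $E$ of all
evaluation points, over all mappings $T_g$, is countable. Choose
$a_k\in\RR\smallsetminus E$ such that the numbers $(-1)^ka_k$ are at least $1$
and increase strictly to $2$. For a sequence $\theta=(\theta_k)_{k\in\NN}$ of
nonnegative numbers, set
\[
g_\theta(x):=\min\Big\{d(x,\{-2,2\}),\ \inf_{k\in\NN}\big(|x-a_k|+\theta_k\big)\Big\}.
\]
This function is $1$-Lipschitz, with zero set
$\{-2,2\}\cup\menge{a_k}{\theta_k=0}$.

We choose $\theta_0\geq\theta_1\geq\cdots>0$ recursively. Given
$\theta_0,\ldots,\theta_{k-1}$, let $g_k$ be the function associated with
$(\theta_0,\ldots,\theta_{k-1},0,0,\ldots)$. The unique nearest fixed point of
$T_{g_k}$ is $a_k$. The run on $T_{g_k}$ therefore has an index $n_k\geq k$
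with $|z_{n_k}-a_k|<1/2$. No $a_i$ lies in $E$, so each
$u\in\{u_0,\ldots,u_{n_k-1}\}\smallsetminus\{-2,2\}$ in this run satisfies
$g_k(u)>0$. Choose $\theta_k>0$, not exceeding its predecessors, so small that
$q(g_k(u)+\theta_k)=q(g_k(u))$ for all these $u$.

For the resulting sequence $\theta$, we have
$g_k\leq g_\theta\leq g_k+\theta_k$ and $g_k(\pm2)=g_\theta(\pm2)=0$. Thus the
runs on $T_{g_\theta}$ and $T_{g_k}$ have the same first $n_k$ evaluations, and
the same output $z_{n_k}$. The outputs for $T_{g_\theta}$ consequently satisfy
$(-1)^kz_{n_k}>1/2$ for all $k$. They do not converge, which is a
contradiction.
\end{proof}

\begin{proposition}[compactness]
Let $X=\ell^2$. For every method there is a quasi nonexpansive, fixed-point
closed $T$, whose values are closed balls of radius $\geq0$, such that
$\Fix T\neq\varnothing$ and $(z_n)_\nnn$ does not converge strongly to any
fixed point of $T$.
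\end{proposition}

\begin{proof}
Let $S$ be the set of finite sequences of natural numbers. Here a \emph{tree}
is a subset of $S$ closed under taking initial segments. The trees form a closed
subset of $\{0,1\}^S$. We use the classical fact that the set of trees with an
infinite branch is not Borel \cite[Theorem~27.1]{Kechris}.

Index an orthonormal basis of $X$ as $(e_s)_{s\in S}$, and let $e$ be the
vector indexed by the empty sequence. For a finite or infinite sequence $s$,
with length $|s|$ and initial segments $s|j$, put
\[
a_s:=\sum_{1\leq j\leq|s|}2^{-j}e_{s|j}\in\{e\}^\perp.
\]
For a tree $\tau$, let $A_{\tau,k}:=\menge{a_s}{s\in\tau,\ |s|=k}$ and
\[
g_\tau(x):=\min\Big\{1,\ \sup_{k\in\NN}\,
\max\big\{0,\,d(x,A_{\tau,k})-2^{-k}\big\}\Big\},
\]
where $d(x,\varnothing)=+\infty$. This function is $1$-Lipschitz. We claim that
\begin{equation}
\label{e:zeros}
g_\tau^{-1}(0)=\menge{a_\alpha}{\text{$\alpha$ is an infinite branch of $\tau$}}.
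\end{equation}
The inclusion ``$\supseteq$'' follows from
$\|a_\alpha-a_{\alpha|k}\|\leq2^{-k}$. If $g_\tau(x)=0$, then there are
$s_k\in\tau$ with $|s_k|=k$ and $a_{s_k}\to x$. Sequences with different
initial segments of length $j$ give points at distance at least $2^{-j}$. So
$s_k|j$ is eventually constant for each $j$. These segments form an infinite
branch $\alpha$ of $\tau$, and $a_{s_k}\to a_\alpha$. This proves
\eqref{e:zeros}.

Given $x$, put $\delta:=q(g_\tau(x))/2$. Let $\sigma:=1$ if $\scal{x}{e}\leq0$,
and $\sigma:=-1$ otherwise. Define
\[
T_\tau x:=B(x+2\sigma\delta e,\delta).
\]
Then $g_\tau(x)/4\leq d(x,T_\tau x)=\delta\leq g_\tau(x)/2$. Hence $T_\tau$ is
fixed-point closed and $\Fix T_\tau=g_\tau^{-1}(0)$. If $p\in\Fix T_\tau$, then
$\rho:=\|p-x\|\geq g_\tau(x)\geq2\delta$ and $\sigma\scal{p-x}{e}\geq0$. Thus
\[
\|p-x-2\sigma\delta e\|^2\leq\rho^2+4\delta^2\leq(\rho+\delta)^2.
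\]
So $d(p,T_\tau x)\leq\rho$, and $T_\tau$ is quasi nonexpansive.

For fixed $x$, the function $\tau\mapsto g_\tau(x)$ is Borel, and $T_\tau x$ is
determined by $q(g_\tau(x))$. By induction on $n$, the points $u_n(\tau)$ and
$z_n(\tau)$ that the method produces for $T_\tau$ take countably many values,
each on a Borel set of trees. Therefore
\[
\mathcal B:=\menge{\tau}{\text{$(z_n(\tau))_\nnn$ is Cauchy and
$g_\tau(z_n(\tau))\to0$}}
\]
is Borel. It consists of the trees for which the outputs converge to a fixed
point of $T_\tau$. By \eqref{e:zeros}, each of them has an infinite branch.
Since $\mathcal B$ is Borel, some tree $\tau$ with an infinite branch lies
outside $\mathcal B$, and $T=T_\tau$ is as required.
\end{proof}

\begin{proposition}[the number of evaluations]
\label{p:lower}
Let $k$ be an integer with $1\leq k\leq\dim X$, let $\eta:=1/(2\sqrt k)$, and
let $N\in\NN$ satisfy $N<\exp\big(1/(32\eta^2)\big)$. For every method there is
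a quasi nonexpansive, fixed-point closed $T$, with $|Tx|\leq2$ for all $x$ and
with a unique fixed point, of norm $1$, such that $d(u_n,Tu_n)\geq\eta$ for all
$n<N$.
\end{proposition}

\begin{proof}
Take orthonormal vectors $e_1,\ldots,e_k$, and let $V$ consist of the $2^k$ unit
vectors $k^{-1/2}\sum_i\pm e_i$. We claim that for each $x\in X$ there is a unit
vector $w=w(x)$ such that
\begin{equation}
\label{e:slab}
|\scal{p-x}{w}|<\eta/2
\end{equation}
holds for at most $2^k\exp(-k/8)$ points $p\in V$.

If $\big||\scal{x}{e_i}|-k^{-1/2}\big|\geq\eta/2$ for some $i$, take $w:=e_i$;
then no $p\in V$ satisfies \eqref{e:slab}. Otherwise there is $w\in V$ with
$|\scal{x-w}{e_i}|<\eta/2$ for all $i$, whence
$|\scal{x-w}{w}|\leq\sqrt k\,\eta/2=1/4$. Since $\eta/2\leq1/4$, inequality
\eqref{e:slab} then implies $\scal{p}{w}>1/2$. For $p$ uniformly distributed on
$V$, the number $\scal{p}{w}$ is the mean of $k$ independent symmetric signs.
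By Hoeffding's inequality \cite{Hoeff}, it exceeds $1/2$ with probability at
most $\exp(-k/8)$. This proves the claim.

Run the method with the answers $Tu_n:=\{u_n\pm\eta w(u_n)\}$ for $n<N$. As
$N\exp(-k/8)<1$, some $p\in V$ satisfies $|\scal{p-u_n}{w(u_n)}|\geq\eta/2$ for
all $n<N$. In particular, $p$ is none of these $u_n$. Put $Tx:=\{p\}$ at all
remaining points. Then $\Fix T=\{p\}$, and $T$ is quasi nonexpansive by
\eqref{e:half}. It is fixed-point closed because
$d(x,Tx)\geq\min\{\eta,\|x-p\|\}$.
\end{proof}

\begin{remark}
If $|Tx|\leq2$ for all $x$ and $d(x_0,\Fix T)\leq1$, then
Algorithm~\ref{a:main} with $\ve=0$ reaches a residual below $\eta$ within
$2^{1+4/\eta^2}$ evaluations, by \eqref{e:count}. In view of
Proposition~\ref{p:lower}, the best possible worst-case number of evaluations
in an infinite-dimensional space is $\exp\big(\Theta(\eta^{-2})\big)$. Our
algorithm attains it up to the constant in the exponent.
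\end{remark}

\end{document}
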